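\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,times,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bhm}{\hat{\beta}_{\mathrm{m}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\pr}{pr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A weighted envelope estimator that is never worse than least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators that select or average over the envelope dimension can match the envelope estimator at the true dimension asymptotically, but their maximum risk relative to least squares then diverges. We show that almost all of the efficiency gain is available with no increase in risk. We construct a weighted envelope estimator whose standardized quadratic risk is below that of least squares at every sample size, coefficient matrix and error covariance matrix. When an envelope is present, its limiting risk exceeds that of the envelope estimator with known dimension by an amount exponentially small in the gain. No estimator that dominates least squares has a better exponent, to first order. The estimator is explicit and attains this limit when the material and immaterial eigenvalues are separated. A second construction removes that condition and applies to any finite collection of disjoint smooth submodels. The main tool is a resampling scheme that carries Stein rules from known to unknown covariance, however they depend on the covariance matrix.
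\end{abstract}

\noindent\emph{Keywords}: Envelope Models; Minimax Estimation; Model Averaging; Resampling; Stein Estimation.

\section{Introduction}

Consider $n$ independent observations from the regression
\begin{equation}\label{model}
Y=\alpha+\beta X+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),
\end{equation}
with $r$ responses and $p$ fixed predictors, where $\alpha$, $\beta\in\R^{r\times p}$ and $\Sigma>0$ are unknown. We assume throughout that $\nu=n-p-1\ge r$ and $rp\ge3$. Cook, Li and Chiaromonte (2010) proved that the envelope estimator $\hat\beta_u$ is asymptotically at least as efficient as the least squares estimator $\hat\beta_r$, and can be far more efficient. That guarantee presumes that the envelope dimension $u$ is known. Eck and Cook (2017) averaged the envelope estimators of all dimensions with \textsc{bic} weights and obtained an estimator asymptotically equivalent to $\hat\beta_u$. Zhang and Mai (2018) and Eck (2020) took consistent selection and weighting beyond the linear model.

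The comparison with least squares does not survive these steps. Any estimator that imitates $\hat\beta_u$ without knowing $u$ behaves like Hodges' estimator, and its maximum risk relative to $\hat\beta_r$ tends to infinity; see Yang (2005), Leeb and P\"otscher (2008) and Section~2. The finite-sample comparisons known to us, such as that of Jacobson (2025), treat the envelope subspace itself as known. It is therefore natural to ask how much of the envelope gain remains if one insists on never losing to least squares.

In this article we answer that question. On a scale where least squares has risk $rp$ and $\hat\beta_u$ has asymptotic risk $rp-\Delta$, we find estimators with
$$
\text{risk}<rp\quad\text{for all } n,\beta,\Sigma,
\qquad\qquad
\limsup_{n\to\infty}\ \text{risk}\le rp-\Delta+6(2/e)^{\Delta/2}.
$$
We also determine the best possible exponential rate for the last term.

Our construction uses several ideas from shrinkage theory. The shrinkage factor for a single candidate model is of the type studied by Bock (1975), Berger (1976) and Tan (2015). Hansen (2016) used such a factor to shrink toward one restricted maximum likelihood estimator and proved local asymptotic dominance, and Cheng, Liao and Shi (2019) proved uniform asymptotic dominance for an average of two estimators. George (1986) combined several shrinkage targets in a minimax way for known covariance, and Leung and Barron (2006) analyzed exponential weights through unbiased risk estimates. The obstacle for envelopes is that the targets are eigenspaces of the unknown $\Sigma$. Exact results for unknown $\Sigma$, such as those of Berger et al.\ (1977), Gleser (1986) and Ch\'etelat and Wells (2012), rely on the particular way in which the rule depends on the sample covariance matrix. Theorem~\ref{transfer} below requires only that this dependence be measurable.

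\section{The Envelope Model}

We center and standardize the predictors so that the design matrix satisfies $\mathbb{X}^T\mathbb{X}=nI_p$. This does not change the envelope. Let $S$ be the unbiased residual covariance matrix and let $Z=\sqrt n\,\hat\beta_r$. The columns of $Z-\sqrt n\beta$ are independent $N(0,\Sigma)$ vectors, and they are independent of $\nu S\sim W_r(\nu,\Sigma)$. Write $\|B\|_A^2=\tr(B^TA^{-1}B)$. The risk of an estimator is
$$
R(\hat\beta)=nE\|\hat\beta-\beta\|_\Sigma^2 .
$$
Least squares is minimax, with constant risk $rp$.

The envelope is the smallest subspace of $\R^r$ that contains $\mathrm{span}(\beta)$ and is invariant under $\Sigma$. Let $\Gamma\in\R^{r\times u}$ be an orthonormal basis for it and let $(\Gamma,\Gamma_o)$ be orthogonal. Then
\begin{equation}\label{env}
\beta=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_o\Omega_o\Gamma_o^T .
\end{equation}
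Let $\M_u$ be the set of pairs $(\beta,\Sigma)$ whose envelope has dimension exactly $u$. The envelope is the column space of $(\beta,\Sigma\beta,\dots,\Sigma^{r-1}\beta)$, so near any point of $\M_u$ it is spanned by $u$ fixed columns of that matrix. The parameterization \eqref{env}, with $\mathrm{span}(\Gamma)$ in local Grassmann coordinates, therefore has a smooth local inverse. Thus $\M_0,\dots,\M_r$ are disjoint smooth embedded submanifolds that cover the parameter space, and $\M_u$ has codimension $p(r-u)$.

We describe the efficiency gain at a point $(\beta,\Sigma)$ of any smooth embedded submanifold $\M$ of codimension $k$. Give perturbations $(B,H)$ of this point the Fisher inner product, whose squared norm is $\|B\|_\Sigma^2+\tr\{(\Sigma^{-1}H)^2\}/2$. In this inner product
$$
\xi_n=\sqrt n\,(\hat\beta_r-\beta,\ S-\Sigma)
$$
converges in distribution to a standard normal vector $\xi$. Let $\Proj$ be the orthogonal projection onto the $B$ coordinates and let $\Q$ be the orthogonal projection onto the normal space of $\M$. By standard likelihood theory the maximum likelihood estimator under $\M$ satisfies
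\begin{equation}\label{mle}
\sqrt n\,(\hat\beta_r-\hat\beta_{\M})=\Proj\Q\xi_n+o_p(1).
\end{equation}
For $\M=\M_u$ this estimator is $\hat\beta_u$. Let $1\ge\pi_1\ge\dots\ge\pi_k\ge0$ be the eigenvalues of $\Q\Proj\Q$ on the normal space. They are the fractions of least squares variance that the submodel removes in its principal directions. Put
\begin{equation}\label{gain}
\Delta=\sum_i\pi_i,\qquad T=\|\Proj\Q\xi\|^2,\qquad t=2(\Delta-2\pi_1)_+,\qquad
\rho=E\left\{\frac{(T-t)_+^2}{T}\right\},
\end{equation}
with $\rho=0$ if $\Delta=0$. The variable $T$ is a sum of independent $\chi^2_1$ variables with coefficients $\pi_i$. The limiting distribution of $\hat\beta_\M$ has risk $rp-\Delta$, and $\rho$ will be the part of the gain $\Delta$ that we give up.

When $\Delta>0$, define the effective dimension $d=\Delta/\pi_1$ and
$$
K(s)=-\frac12\sum_i\log(1-2s\pi_i/\pi_1),\qquad \Psi=\max_{0\le s<1/2}\{2ds-K(s)\}.
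$$
Thus $\Psi$ is the Chernoff exponent of the event $T>2\Delta$. Lemma~\ref{chernoff} in the Supplement shows that
\begin{equation}\label{rho}
\frac{1-\log2}{2}\,d\le\Psi\le\frac d2,\qquad
\pr(T>t)\le e^{2-\Psi},\qquad
\rho\le6\pi_1e^{-\Psi}\le6(2/e)^{\Delta/2}.
\end{equation}

Some of the gain must be given up. Suppose that $\hat\beta=\hat\beta_u+o_p(n^{-1/2})$ at a point of $\M_u$ with $\Delta>0$, as is true of \textsc{bic} selection and \textsc{bic} weighting. By contiguity the equivalence persists when the point is displaced by $\zeta/\sqrt n$ with $\zeta$ normal to $\M_u$. By \eqref{mle} the standardized asymptotic bias there is $-\Proj\zeta$, which can be arbitrarily large. Hence $\sup_{\beta,\Sigma}R(\hat\beta)\to\infty$.

\section{Minimax Weighted Estimators}

For a matrix $A>0$ and a map $g:\R^{r\times p}\to\R^{r\times p}$, let
$$
U_A(g)=2\dv g+\|g\|_A^2 .
$$
If $\Sigma=A$ were known, then $rp+U_A(g)(Z)$ would be the unbiased risk estimate of Stein (1981) for $\{Z+g(Z)\}/\sqrt n$. Any $g$ with $U_A(g)\le0$ would then give a minimax estimator.

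To handle unknown $\Sigma$ we add two simulated residual vectors to $S$. Fix $q\ge2$. Independently of the data and of each other, draw an $r\times2$ matrix $\Xi$ of standard normal variables and $W\sim W_2(q,I_2)$. Set
\begin{equation}\label{star}
\varepsilon^*=S^{1/2}\,\Xi\,W^{-1/2},\qquad
S^*=S+\varepsilon^*\varepsilon^{*T},\qquad
c^*=\frac{\nu}{\nu+q+1}\,\frac{|S|}{|S^*|}.
\end{equation}
Let $E^*$ denote expectation over these draws with the data held fixed.

\begin{thm}\label{transfer}
Let $g_A(Z)$ be jointly measurable in $(A,Z)$. Suppose that, for almost every $A>0$, the map $g_A$ and its distributional divergence are bounded functions of $Z$, and $U_A(g_A)\le0$ almost everywhere. Then $\hat\beta=\hat\beta_r+n^{-1/2}E^*\{c^*g_{S^*}(Z)\}$ satisfies
$$
R(\hat\beta)\le rp+E\left\{c^*\,U_{S^*}(g_{S^*})(Z)\right\}\le rp
$$
for all $\beta$ and $\Sigma$. The same holds if $E^*$ is replaced by an average over any fixed number of draws.
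\end{thm}

All proofs are in the Supplement. The rule $g_A$ may use the eigenvectors of $A$ in any way, even discontinuously. The resampling is a mild form of bagging (Breiman, 1996). For fixed $r$ and $n^{1/2}\ll q\ll n$ we have $S^*=S+o_p(n^{-1/2})$ and $c^*=1+o_p(1)$.

We now construct $g_A$. Let $A$ have distinct eigenvalues $a_1,\dots,a_r$, as $S^*$ does almost surely, and unit eigenvectors $v_1,\dots,v_r$. We work in the coordinates $z=(z_1,\dots,z_r)\in\R^{rp}$ given by
$$
z_i=a_i^{-1/2}Z^Tv_i,\qquad Z=\sum_i a_i^{1/2}v_iz_i^T,
$$
in which $\|\cdot\|_A$ is the Euclidean norm $|\cdot|$. A candidate envelope is the span of the $v_i$ with $i$ in a set $J\subseteq\{1,\dots,r\}$, as in Zhang, Deng and Mai (2023). We use all sets $J$, including the empty set, for which
$$
\kappa_J=p(r-|J|)-2\ge1 .
$$
Let $Q_J$ be the projection that sets $z_i$ to zero for $i\in J$. Let $\Pi_J$ be the block diagonal matrix whose $l$th block is zero for $l\in J$ and is
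$$
\Pi_{Jl}=\Bigl\{I_p+\frac1n\sum_{i\in J}\frac{a_i^2}{(a_i-a_l)^2}\,z_iz_i^T\Bigr\}^{-1}
$$
for $l\notin J$. We will see that, for the correct $J$, $z-\Pi_Jz$ agrees with the maximum likelihood envelope estimator to first order. With $t_J=2\{\tr\Pi_J-2\lambda_{\max}(\Pi_J)\}_+$, define
$$
f_J=-\min\Bigl(1,\frac{t_J}{|\Pi_Jz|^2}\Bigr)\Pi_Jz,\qquad
h_J=-\frac{\kappa_J}{\kappa_J+|Q_Jz|^2}\,Q_Jz,
$$
where $f_J=0$ if $\Pi_Jz=0$. The correction $f_J$ moves $z$ all the way to the candidate estimator when the two are close, and part of the way otherwise. The correction $h_J$ is of James--Stein type. A small multiple of it will pay for the variability of the weights.

For $0<\delta\le1$ the weights are
\begin{equation}\label{weights}
w_J=\frac{\exp(-\delta b_J/2)}{\sum_{J'}\exp(-\delta b_{J'}/2)},\qquad
b_J=\kappa_J\log\Bigl(1+\frac{|Q_Jz|^2}{\kappa_J}\Bigr)+p|J|\log n .
\end{equation}
They differ from the \textsc{bic} weights of Eck and Cook (2017) in two main ways: they are tempered by $\delta$, and the lack of fit $|Q_Jz|^2$ enters logarithmically once it is large. Our estimator is
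\begin{equation}\label{est}
\bhm=\hat\beta_r+n^{-1/2}E^*\{c^*g_{S^*}(Z)\},\qquad
g_A=\sum_Jw_J\{(1-\delta^2)f_J+\delta^2h_J\},
\end{equation}
where $g_A$ is mapped back from the coordinates $z$ to an $r\times p$ matrix. No optimization over a Grassmannian is needed.

\section{Risk of $\bhm$}

In the asymptotic statements below $r$ and $p$ are fixed. The true parameter may vary with $n$ within a submanifold, provided that it converges to a point of that submanifold, and the quantities in \eqref{gain} refer to the limit point. For envelope models this covers designs with $n^{-1}\mathbb{X}^T\mathbb{X}\to\Sigma_X>0$ before standardization.

\begin{thm}\label{main}
Assume model \eqref{model}.

\emph{(i)} For every $n$, $q\ge2$, $\delta\in(0,1]$, $\beta$ and $\Sigma$, we have $R(\bhm)<rp$.

\emph{(ii)} Take $q=n^{3/4}$ and $\delta=(\log n)^{-1/2}$. At a point of $\M_u$ where $p(r-u)\ge3$ and where $\Omega$ and $\Omega_o$ have no common eigenvalue,
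\begin{equation}\label{expansion}
\bhm=\hat\beta_u+\Bigl(1-\frac{t}{n\|\hat\beta_r-\hat\beta_u\|_\Sigma^2}\Bigr)_+(\hat\beta_r-\hat\beta_u)+o_p(n^{-1/2}),
\end{equation}
and $R(\bhm)\to rp-\Delta+\rho$.
\end{thm}

Part (i) has no conditions on the envelope dimension, the signal strength or the eigenvalues, and it includes all variability due to the unknown dimension. In part (ii), the middle term of \eqref{expansion} is zero with limiting probability at least $1-e^{2-\Psi}$. So $\bhm$ shares the first-order equivalence to $\hat\beta_u$ that Eck and Cook (2017) proved for their estimator, except on an event whose probability is exponentially small in $d$.

The next theorem shows that the exponent $\Psi$ cannot be improved by any method.

\begin{thm}\label{lower}
There are absolute constants $d_0$ and $C$ with the following property. Let $\tilde\beta_n$ be any sequence of possibly randomized estimators with $R(\tilde\beta_n)\le rp$ for all $n$, $\beta$ and $\Sigma$. Let $\M$ be a smooth embedded submanifold, and let $O$ be any neighborhood in $\M$ of a point at which $d\ge d_0$. Then
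$$
\liminf_{n\to\infty}\ \sup_O R(\tilde\beta_n)\ \ge\ rp-\Delta+\pi_1\exp(-\Psi-Cd^{4/5}).
$$
\end{thm}

Since $\Psi$ is of order $d$, Theorems~\ref{main} and \ref{lower} together show that the price of never losing to least squares is $\pi_1\exp[-\{1+o(1)\}\Psi]$ as $d\to\infty$.

The eigenvalue condition in Theorem~\ref{main}(ii) holds generically, and it holds whenever the eigenvalues of $\Omega_o$ all exceed those of $\Omega$. It is needed only because $\bhm$ is built from sample eigenvectors. Our last result removes it, at the cost of a less explicit estimator.

\begin{thm}\label{general}
Given finitely many disjoint smooth embedded submanifolds of the parameter space, there are estimators $\tilde\beta_n$ such that $R(\tilde\beta_n)<rp$ for all $n$, $\beta$ and $\Sigma$, and
$$
\limsup_{n\to\infty}R(\tilde\beta_n)\le rp-\Delta+\rho
$$
at every point of each submanifold.
\end{thm}

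Applied to $\M_0,\dots,\M_r$, Theorem~\ref{general} gives the statement in the Introduction at every $(\beta,\Sigma)$. It applies equally to reduced-rank regression of unknown rank, and to sparse envelopes with unknown dimension and unknown set of active responses.

\section{Example}

Example 2 of Eck and Cook (2017) has $r=5$, $u=1$ and $\Sigma_X=I_p$, with $\Omega=3$, $\Omega_o=I_4/2$ and $\eta\eta^T=500p$. By \eqref{Pi} in the Supplement, $4(p-1)$ of the $\pi_i$ equal $1$ and the other four equal $1/(1+240p)$. If these four are neglected, then $T$ is $\chi^2_d$ with $d=4(p-1)$, and the limits in Theorem~\ref{main} are chi-squared integrals. Table~\ref{tab} lists them. At $p=2$ the estimator $\bhm$ keeps $86\%$ of the envelope gain, and at $p=5$ it keeps $99.9\%$.

\begin{table}[h!]
\begin{center}
\begin{tabular}{lcccc}
 & $\hat\beta_r$ & $\hat\beta_u$ & $\bhm$ & $\pr(T\le t)$\\
$p=2$ & 10 & 6 & 6.54 & 0.594\\
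$p=5$ & 25 & 9 & 9.019 & 0.968\\
$p=10$ & 50 & 14 & 14.0003 & 0.999
\end{tabular}
\end{center}
\caption{Asymptotic risks of three estimators, and the limiting probability that the middle term of \eqref{expansion} vanishes, with the four small $\pi_i$ set to zero.}
\label{tab}
\end{table}

\section{Discussion}

Uncertainty about the envelope dimension need not expose the analyst to any loss relative to least squares, and in large samples it costs very little of the gain. Theorem~\ref{transfer} also supplies the statistic $rp+E^*\{c^*U_{S^*}(g_{S^*})(Z)\}$, whose expectation bounds the risk from above at every sample size. It uses the same single level of resampling as the estimator.

The results have limits. They assume normal errors and concern total standardized risk. Dominance for each coefficient separately is impossible, because the least squares estimator of a single coefficient is admissible. The efficiency statements are asymptotic, and since $\delta$ decreases logarithmically the limits in Table~\ref{tab} may be approached slowly. The sum in \eqref{est} has up to $2^r$ terms. Finally, Theorem~\ref{lower} identifies the exponent of the smallest possible excess risk, but not its exact value.

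\section*{Supplementary material}

\begin{proof}[Proof of Theorem~\ref{transfer}]
Write $A=S^*$ and $\sigma=|S|/|A|$. The main step is the matrix inequality
\begin{equation}\label{key}
E(c^{*2}\mid A)\,\Sigma^{-1}\le E(c^*\mid A)\,A^{-1}.
\end{equation}
Integrating out $W$ shows that the density of $\varepsilon^*$ given $S$ is a constant, free of $S$, times
$$
|S|^{-1}|I_2+\varepsilon^{*T}S^{-1}\varepsilon^*|^{-(q+r)/2}=|S|^{-1}\sigma^{(q+r)/2}.
$$
The density of $S$ is proportional to $|S|^{(\nu-r-1)/2}\exp\{-\nu\tr(\Sigma^{-1}S)/2\}$, and the map $(S,\varepsilon^*)\mapsto(A,\varepsilon^*)$ has unit Jacobian. Let $x_1\ge\dots\ge x_r$ be the eigenvalues of $A^{1/2}\Sigma^{-1}A^{1/2}$. Let $V_1,\dots,V_r\in\R^2$ be the rows of $A^{-1/2}\varepsilon^*$ in a corresponding orthonormal eigenbasis. Given $A$, these rows have density proportional to
$$
\sigma^{(\nu+q-3)/2}\exp\Bigl(\frac\nu2\sum_ix_i|V_i|^2\Bigr),\qquad \sigma=\Bigl|I_2-\sum_iV_iV_i^T\Bigr|,
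$$
on the set $\sum_iV_iV_i^T<I_2$.

The ratio $E(\sigma^2\mid A)/E(\sigma\mid A)$ is the mean of $\sigma$ under this density reweighted by $\sigma$. Under the reweighted density, condition on $V_2,\dots,V_r$ and on $v=V_1/|V_1|$, and put $M=I_2-\sum_{i\ge2}V_iV_i^T$. Then
$$
\sigma=|M|-\omega|V_1|^2,\qquad \omega=|M|\,v^TM^{-1}v .
$$
We have $0<\omega\le1$, because the $2\times2$ matrix $|M|M^{-1}$ has the same eigenvalues as $M\le I_2$. In the plane, Lebesgue measure is uniform in the squared radius. So the conditional density of $\sigma$ is proportional to
$$
\sigma^{(\nu+q-1)/2}\exp\{-\nu x_1\sigma/(2\omega)\},\qquad 0<\sigma<|M| .
$$
This is a gamma density truncated from above, and its mean is at most $(\nu+q+1)/(\nu x_1)$. Hence $x_1E(c^{*2}\mid A)\le E(c^*\mid A)$. Since $\Sigma^{-1}\le x_1A^{-1}$, this proves \eqref{key}.

The pair $(A,c^*)$ is independent of $Z$. Integration by parts in $Z$, followed by \eqref{key}, gives
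\begin{align*}
E\{\|Z+c^*g_A(Z)-\sqrt n\beta\|_\Sigma^2\mid A\}
&=rp+2E(c^*\mid A)\,E(\dv g_A\mid A)+E(c^{*2}\mid A)\,E(\|g_A\|_\Sigma^2\mid A)\\
&\le rp+E\{c^*U_A(g_A)\mid A\}.
\end{align*}
Taking expectations proves the result for a single draw. By Jensen's inequality, averaging over draws cannot increase the risk.
\end{proof}

The following lemma bounds the cost of data-dependent weights. Calculations of this kind appear in George (1986) and Leung and Barron (2006). We use coordinates in which $\|\cdot\|_A$ is Euclidean and write $U$ for $U_A$. The divergence does not depend on the choice of linear coordinates.

\begin{lem}\label{mix}
Let $g=\sum_Jw_Jg_J$, where $w_J=m_J/\sum_{J'}m_{J'}$ for smooth positive functions $m_J$. Then
$$
U(g)\le\sum_Jw_J\{U(g_J)+|\nabla\log m_J|^2\}.
$$
\end{lem}

\begin{proof}
With $s_J=\nabla\log m_J$ we have
$$
\dv g=\sum_Jw_J\{\dv g_J+s_J^T(g_J-g)\},\qquad |g|^2=\sum_Jw_J(|g_J|^2-|g_J-g|^2).
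$$
Now use $2s_J^T(g_J-g)-|g_J-g|^2\le|s_J|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
The components of $f_J$ indexed by $J$ vanish, while $\Pi_J$ and $t_J$ depend only on the $z_i$ with $i\in J$. They are therefore constants in the calculation of $\dv f_J$, and $f_J$ is Lipschitz in the remaining coordinates. If $t_J=0$ then $f_J=0$. Suppose that $t_J>0$. Where $|\Pi_Jz|^2<t_J$ we have $U(f_J)=|\Pi_Jz|^2-2\tr\Pi_J\le0$. Where $|\Pi_Jz|^2>t_J$,
$$
U(f_J)=\frac{t_J}{|\Pi_Jz|^2}\Bigl(t_J-2\tr\Pi_J+4\,\frac{z^T\Pi_J^3z}{z^T\Pi_J^2z}\Bigr)\le0 .
$$
Next let $D_J=|Q_Jz|^2$. Since $Q_J$ has rank $\kappa_J+2$,
\begin{equation}\label{js}
\dv h_J=-\frac{\kappa_J(\kappa_J+2)}{\kappa_J+D_J}+\frac{2\kappa_JD_J}{(\kappa_J+D_J)^2}\le-\frac{\kappa_J^2}{\kappa_J+D_J},
\qquad |h_J|^2<\frac{\kappa_J^2}{\kappa_J+D_J}.
\end{equation}
Hence $U(h_J)+|h_J|^2<0$. For $m_J=\exp(-\delta b_J/2)$ we have $\nabla\log m_J=\delta h_J$. Lemma~\ref{mix} and the convexity of $U$ give
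$$
U(g_A)\le\sum_Jw_J\bigl[(1-\delta^2)U(f_J)+\delta^2\{U(h_J)+|h_J|^2\}\bigr]<0 .
$$
Finally $|f_J|^2\le t_J$ and $|h_J|^2\le\kappa_J$, so $\|g_A\|_A^2\le2rp$, and the formulas above show that $\dv g_A$ is bounded. Theorem~\ref{transfer} now gives $R(\bhm)<rp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
We first make \eqref{mle} explicit. Choose $\Gamma_o$ so that its columns $\gamma_l$ are eigenvectors of $\Sigma$, with eigenvalues $\lambda_l$. For $\lambda$ outside the spectrum of $\Omega$ and a perturbation $(B,H)$, define
\begin{equation}\label{Pi}
\Pi(\lambda)=\{I_p+\eta^T\Omega(\Omega-\lambda I_u)^{-2}\eta\}^{-1},\qquad
G(\lambda)=B+H\Gamma(\lambda I_u-\Omega)^{-1}\eta .
\end{equation}
Differentiating \eqref{env} shows that a tangent vector to $\M_u$ satisfies $\Gamma_o^TB=\Phi\eta$ and $\Gamma_o^TH\Gamma=\Phi\Omega-\Omega_o\Phi$ for some matrix $\Phi$. It follows that the row vectors $y_l=\gamma_l^TG(\lambda_l)$ vanish on the tangent space. These are $p(r-u)$ independent linear equations, so they define it.

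When $(B,H)=\xi$, the $y_l$ are independent with covariance matrices $\lambda_l\Pi(\lambda_l)^{-1}$. The covariance of $y_l$ with $\gamma_l^TB$ is $\lambda_lI_p$, and $y_l$ is independent of the other rows of $(\Gamma,\Gamma_o)^TB$. Since $\Proj\Q\xi$ is the regression of $B$ on the $y_l$, the linear map $\Proj\Q$ is
\begin{equation}\label{PQ}
\Proj\Q(B,H)=\sum_l\gamma_l\gamma_l^T\,G(\lambda_l)\,\Pi(\lambda_l),
\end{equation}
and the $\pi_i$ are the eigenvalues of the matrices $\Pi(\lambda_l)$.

Now take $A=S^*$ and $(B,H)=\sqrt n(\hat\beta_r-\beta,A-\Sigma)=\xi_n+o_p(1)$. Because the two spectra are separated, with probability tending to one exactly $u$ eigenvalues of $A$ lie in a small neighborhood of the spectrum of $\Omega$. Let $J_0$ index them. It is a candidate set because $p(r-u)\ge3$. For $l\notin J_0$, the identity $v_l^TH\Gamma=\sqrt n\,v_l^T\Gamma(a_lI_u-\Omega)$ gives
\begin{equation}\label{exact}
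v_l^TZ=v_l^TG(a_l)=O_p(1).
\end{equation}
A continuous function of a symmetric matrix depends continuously on that matrix, even at repeated eigenvalues. Therefore
$$
\Pi_{J_0l}^{-1}=I_p+\hat\beta_r^T\Bigl\{\sum_{i\in J_0}\frac{a_i}{(a_i-a_l)^2}v_iv_i^T\Bigr\}\hat\beta_r=\Pi(a_l)^{-1}+o_p(1),
$$
and $t_{J_0}\to t$ in probability. By the same continuity, together with \eqref{exact}, \eqref{PQ} and \eqref{mle}, the matrix with coordinates $\Pi_{J_0}z$ is
$$
\sum_{l\notin J_0}v_lv_l^TZ\,\Pi_{J_0l}=\Proj\Q\xi_n+o_p(1)=\sqrt n(\hat\beta_r-\hat\beta_u)+o_p(1).
$$

We turn to the weights. By \eqref{exact}, $b_{J_0}=pu\log n+O_p(1)$. If $J$ strictly contains $J_0$, then $b_J\ge(pu+1)\log n$. Any other $J\ne J_0$ omits some $i\in J_0$. The vector $v_i$ is within $o_p(1)$ of the compact set of unit eigenvectors of the limiting $\Sigma$ that lie in the envelope. None of these is orthogonal to $\mathrm{span}(\beta)$, since the envelope is minimal. So $|z_i|^2/n$ is bounded away from zero in probability, and
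$$
b_J\ge(\kappa_J+p|J|)\log n-O_p(1)=(rp-2)\log n-O_p(1)\ge(pu+1)\log n-O_p(1).
$$
Thus $1-w_{J_0}=O_p(n^{-\delta/2})=o_p(1)$. Since $\delta\to0$, $c^*\to1$ in probability and all the corrections are bounded,
\begin{equation}\label{limit}
c^*g_A(Z)=-\min\bigl(1,t/\|\Proj\Q\xi_n\|^2\bigr)\,\Proj\Q\xi_n+o_p(1).
\end{equation}

From $A\ge S$ we get $A\le(|A|/|S|)S$, and so $c^*A\le S$. Consequently
\begin{equation}\label{ui}
\|c^*g_A\|_\Sigma^2\le2rp\,\lambda_{\max}(\Sigma^{-1}S),
\end{equation}
which is uniformly integrable. The remainder in \eqref{limit} therefore tends to zero in mean square, and still does so after $E^*$ is applied. This proves \eqref{expansion}. It also shows that the risk converges to
$$
E\|\Proj(I-\Q)\xi+(1-t/T)_+\Proj\Q\xi\|^2=rp-\Delta+\rho,
$$
where we used the independence of $(I-\Q)\xi$ and $\Q\xi$.
\end{proof}

\begin{lem}\label{chernoff}
The inequalities \eqref{rho} hold. The maximum defining $\Psi$ is attained at a point $s_0\in[1/4,1/2)$ with $K'(s_0)=2d$.
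\end{lem}

\begin{proof}
Put $\bar\pi_i=\pi_i/\pi_1$. The derivative $K'(s)=\sum_i\bar\pi_i/(1-2s\bar\pi_i)$ increases from $d$ to infinity on $[0,1/2)$, and $K'(1/4)\le2d$. This locates $s_0$. Since $K(s)\ge ds$, we have $\Psi\le d/2$. Convexity gives $-\log(1-\bar\pi_i/2)\le\bar\pi_i\log2$, so $\Psi\ge d/2-K(1/4)\ge(1-\log2)d/2$.

Because $t\ge\pi_1(2d-4)$, we have $E\exp\{s_0(T-t)/\pi_1\}\le\exp(4s_0-\Psi)$, which gives the bound on $\pr(T>t)$. Using $y_+\le e^{s_0y-1}/s_0$,
$$
\rho\le E(T-t)_+\le\pi_1s_0^{-1}e^{4s_0-1}e^{-\Psi}\le2e\,\pi_1e^{-\Psi}\le6\pi_1e^{-\Psi}.
$$
The last inequality in \eqref{rho} follows from $\pi_1\le1$ and $d\ge\Delta$.
\end{proof}

The next proof is a constrained risk argument in the spirit of Bickel (1984) and Brown and Low (1996).

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $x_0=(\beta,\Sigma)$ be the given point and let $\bar R$ be the lower limit in the theorem. Since the risks are bounded, there is a subsequence that attains $\bar R$ and along which $\sqrt n(\tilde\beta_n-\beta)$ and $\xi_n$ converge jointly in distribution under $x_0$. The model is locally asymptotically normal with central sequence $\xi_n$. Le Cam's third lemma then yields a randomized function $\psi$ of an observation $\xi\sim N(h,I)$ such that $\sqrt n(\tilde\beta_n-\beta)$ converges in distribution to $\psi$ under $x_0+h_n/\sqrt n$ whenever $h_n\to h$ (van der Vaart, 1998, proof of Theorem 7.10). By Fatou's lemma, $E_h\|\psi-\Proj h\|^2$ is at most $rp$ for every $h$, and at most $\bar R$ for every $h$ tangent to $\M$.

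We first remove the tangential part. Write $h=\theta+\zeta$ with $\zeta=\Q h$, and give $\theta$ the prior $N\{0,a(I-\Q)\}$. Its posterior mean is $\hat\theta=a(I-\Q)\xi/(1+a)$, and $\theta-\hat\theta$ is independent of $(\xi,\psi)$. With $\phi=\psi-\Proj\hat\theta$,
$$
E_\zeta\|\phi-\Proj\zeta\|^2=E\|\psi-\Proj h\|^2-\frac{a}{1+a}(rp-\Delta).
$$
The vector $(I-\Q)\xi$ is independent of $\Q\xi$ and its law is free of $\zeta$. So $\phi$ is a randomized function of $\Q\xi\sim N(\zeta,I_k)$. Choose coordinates on the normal space in which $\|\Proj\zeta\|^2=\sum_i\pi_i\zeta_i^2$, and fix $\epsilon\in(0,1)$. For all large $a$,
\begin{equation}\label{two}
\sup_\zeta E_\zeta\|\phi-\Proj\zeta\|^2\le(1+\epsilon)\Delta,\qquad
E_0\|\phi\|^2\le\bar R-(rp-\Delta)+\frac{rp}{1+a}.
\end{equation}
Let $\mathcal A$ be the event $\|\phi\|>\epsilon\sqrt\Delta/4$. If $\|\Proj\zeta\|^2\ge(1+3\epsilon)\Delta$, then $\|\phi-\Proj\zeta\|^2\ge(1+2\epsilon)\Delta$ outside $\mathcal A$. For such $\zeta$, \eqref{two} and Markov's inequality give $\pr_\zeta(\mathcal A)\ge\epsilon/3$.

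We now show that $\mathcal A$ cannot be too rare when $\zeta=0$. In the notation of Lemma~\ref{chernoff}, put
$$
s=(1-\epsilon)s_0,\qquad \tau_i=\frac{2s\bar\pi_i}{1-2s\bar\pi_i}\le\frac{\bar\pi_i}{\epsilon},\qquad \mu^2=2d-K'(s)+4\epsilon d\in(0,5d].
$$
Let the $\zeta_i$ be independent and normal with variances $\tau_i$, with $E\zeta_1=\mu$ and all other means zero. Then $\|\Proj\zeta\|^2/\pi_1$ has mean $K'(s)-d+\mu^2=(1+4\epsilon)d$ and variance $2\sum_i\bar\pi_i^2\tau_i^2+4\mu^2\tau_1$. Let $\ell$ be the log likelihood ratio of the resulting marginal law of $\Q\xi$ to $N(0,I_k)$. Under the marginal law, $\ell$ has variance $\sum_i\tau_i^2/2+\mu^2(1+\tau_1)$ and mean
$$
sK'(s)-K(s)+\frac{\mu^2}{2}=2ds-K(s)+\Bigl(\frac12-s\Bigr)\{K'(s_0)-K'(s)\}+2\epsilon d\le\Psi+3\epsilon d .
$$
The inequality holds because
$$
K'(s_0)-K'(s)=\sum_i\frac{2(s_0-s)\bar\pi_i^2}{(1-2s\bar\pi_i)(1-2s_0\bar\pi_i)}\le\frac{2(s_0-s)}{1-2s}\,2d\le\frac{2\epsilon d}{1-2s}.
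$$
Both variances are at most an absolute constant times $d/\epsilon^2$. By Chebyshev's inequality, the events $\|\Proj\zeta\|^2<(1+3\epsilon)\Delta$ and $\ell>\Psi+4\epsilon d$ have probabilities summing to at most $C_1/(\epsilon^4d)$, with $C_1$ absolute. A change of measure gives
$$
\pr_0(\mathcal A)\ge\Bigl(\frac\epsilon3-\frac{C_1}{\epsilon^4d}\Bigr)e^{-\Psi-4\epsilon d}.
$$
Take $\epsilon=(6C_1/d)^{1/5}$. Then $E_0\|\phi\|^2\ge\pi_1(\epsilon^3d/96)e^{-\Psi-4\epsilon d}$. When $d$ exceeds an absolute constant, $\epsilon<1$ and $\epsilon^3d\ge96$. Letting $a\to\infty$ in \eqref{two} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
At points where $t=0$ we have $\rho=\Delta$, so the asymptotic bound follows from dominance. Fix $\epsilon\in(0,1)$, and in each submanifold fix a compact set on which $t>0$. These sets have disjoint neighborhoods. Write $x=(Z/\sqrt n,A)$. We let $g_A(Z)$ equal the correction $h=h_\emptyset$ of Section~3 unless $x$ lies in one of these neighborhoods. It is then enough to describe the construction near one compact set $\mathcal C\subset\M$. Below, $c$ and $C$ denote positive constants that do not depend on $n$ or on the constant $\tau$ to be chosen.

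On a tubular neighborhood of $\M$, let $F(x)$ be $x$ minus its projection onto $\M$ along the Fisher normal spaces. The map $F$ is smooth, it vanishes on $\M$, and its derivative there is $\Q$. Let $F_1$ be its $\beta$ component and let $L$ be the derivative of $F_1$ with respect to $\beta$. On $\M$, the operator $L$ has trace $\Delta$, and its operator norm $\|L\|$ with respect to $\|\cdot\|_A$ is $\pi_1$. Choose a smooth function $\tilde t(x)\in(0,2rp)$ with $(1-\epsilon)t<\tilde t<t$ on $\mathcal C$, and put
$$
y=\sqrt nF_1(x),\qquad f=-\min(1,\tilde t/\|y\|_A^2)\,y,\qquad s=|F(x)|^2+1/n,
$$
where $|F|$ is a fixed Euclidean norm. Where $\|y\|_A^2<\tilde t$ we have $U(f)\le\tilde t-2\tr L$. Where $\|y\|_A^2>\tilde t$,
$$
\|y\|_A^2\,U(f)\le\tilde t\,(\tilde t-2\tr L+4\|L\|)-2\,\partial_{F_1}\tilde t,
$$
where $\partial_{F_1}$ is the derivative with respect to $\beta$ in the direction $F_1(x)$. Both right-hand sides are continuous in $x$, free of $n$, and negative on $\mathcal C$. Using also \eqref{js}, we obtain a relatively compact neighborhood $O$ of $\mathcal C$ on which
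$$
U(f)\le-\frac{c}{ns},\qquad U(h)\le-\frac cn .
$$

Let $\chi$ be a smooth function with values in $[0,1]$, supported in $O$ and equal to one near $\mathcal C$. For $\tau\in(0,1]$ define, on $O$,
$$
m=\tau\chi^4s^{-\tau},\qquad g_A=\frac{h+mf}{1+m}.
$$
Where $\chi=0$ we have $U(g_A)=U(h)<0$. The gradients with respect to $Z$ satisfy $|\nabla\chi|^2\le C/n$ and $|\nabla s|^2\le Cs/n$. As $s$ is bounded, $\tau\chi^2s^{-\tau}=(\tau ms^{-\tau})^{1/2}\le C\sqrt\tau\,(1+m/s)$. So where $\chi>0$,
$$
m|\nabla\log m|^2\le\frac Cn\Bigl(\frac{\tau^2m}{s}+\tau\chi^2s^{-\tau}\Bigr)\le\frac{C\sqrt\tau}{n}\Bigl(1+\frac ms\Bigr).
$$
Lemma~\ref{mix}, applied with the two functions $1$ and $m$, gives
$$
(1+m)U(g_A)\le\frac{C\sqrt\tau-c}{n}\Bigl(1+\frac ms\Bigr).
$$
Fix $\tau$ so small that this is negative. For each $A$ the map $g_A$ is Lipschitz, and $\|g_A\|_A^2\le2rp$. Theorem~\ref{transfer}, with $q=n^{3/4}$, therefore gives an estimator with risk below $rp$ for all $n$, $\beta$ and $\Sigma$.

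Along any convergent sequence of parameters in $\mathcal C$, and with $A=S^*$, we have $y=\Proj\Q\xi_n+o_p(1)$ and $s=O_p(1/n)$. Hence $m\to\infty$ in probability, and \eqref{limit} holds with $\tilde t$ in place of $t$. By \eqref{ui}, the risk converges uniformly on $\mathcal C$ to $rp-\Delta+E\{(T-\tilde t)_+^2/T\}$. This is at most $rp-\Delta+\rho+4\epsilon rp$, because $(T-t)_+^2/T$ has Lipschitz constant $2$ in $t$ and $t\le2rp$.

Finally, for $i=1,2,\dots$ carry out the construction with $\epsilon=1/i$ and with increasing compact sets whose relative interiors exhaust the part of each submanifold where $t>0$. Choose increasing integers $n_i$ such that, for $n\ge n_i$, the $i$th estimator has risk at most $rp-\Delta+\rho+5rp/i$ on its compact sets. Let $\tilde\beta_n$ be the $i$th estimator when $n_i\le n<n_{i+1}$, and the first when $n<n_1$. Since $\Delta$ and $\rho$ are continuous on each submanifold, this sequence has both stated properties.
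\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. \emph{Ann. Statist.} 4, 223--226.

Berger, J., Bock, M. E., Brown, L. D., Casella, G. and Gleser, L. (1977). Minimax estimation of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. \emph{Ann. Statist.} 5, 763--771.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. \emph{Ann. Statist.} 12, 864--879.

Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 3, 209--218.

Breiman, L. (1996). Bagging predictors. \emph{Mach. Learn.} 24, 123--140.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.

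Cheng, X., Liao, Z. and Shi, R. (2019). On uniform asymptotic risk of averaging GMM estimators. \emph{Quant. Econ.} 10, 931--979.

Ch\'etelat, D. and Wells, M. T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. \emph{Ann. Statist.} 40, 3137--3160.

Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. \emph{Statist. Sinica} 20, 927--1010.

Eck, D. J. (2020). General model-free weighted envelope estimation. arXiv:2002.01003.

Eck, D. J. and Cook, R. D. (2017). Weighted envelope estimation to handle variability in model selection. \emph{Biometrika} 104, 743--749.

George, E. I. (1986). Minimax multiple shrinkage estimation. \emph{Ann. Statist.} 14, 188--205.

Gleser, L. J. (1986). Minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. \emph{Ann. Statist.} 14, 1625--1633.

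Hansen, B. E. (2016). Efficient shrinkage in parametric models. \emph{J. Econometrics} 190, 115--132.

Jacobson, T. (2025). Nonparametric envelopes for flexible response reduction. arXiv:2509.07248.

Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{J. Econometrics} 142, 201--211.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory} 52, 3396--3410.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. \emph{Bernoulli} 21, 574--603.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? \emph{Biometrika} 92, 937--950.

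Zhang, X., Deng, K. and Mai, Q. (2023). Envelopes and principal component regression. \emph{Electron. J. Statist.} 17, 2447--2484.

Zhang, X. and Mai, Q. (2018). Model-free envelope dimension selection. \emph{Electron. J. Statist.} 12, 2193--2216.

\endgroup

\end{document}
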